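# The Exact Memory Cost of Approximate Message Passing for Invariant Matrix Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalizations of approximate message passing (AMP) to invariant matrices keep their fields Gaussian through memory terms that involve all past iterates. We determine how many vectors such an algorithm must store. Consider all time-varying designs that multiply the current estimate by the Gramian once per iteration and never restart. For every ensemble and every time $t$, the minimum is $\min\{d,k(t)+2\}$, where $d$ is the degree of a plane curve defined by the R-transform and $k(t)$ is an interpolation degree on that curve. For a generic ensemble this equals $\lceil(1+\sqrt{1+8t})/2\rceil$, whereas convolutional designs need at least $t$ vectors. We then show that randomization removes this cost. With two fast transforms per iteration, seven stored vectors give exactly Gaussian fields and convergence to the replica fixed point, for every ensemble and every noise level.

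## I. Introduction

In compressed sensing, a signal $\mathbf x\in\mathbb R^K$ with independent and identically distributed (iid) entries is to be estimated from
$$\mathbf y=\mathbf A\mathbf x+\mathbf n.\tag{1}$$
The matrix $\mathbf A$ is $N\times K$, the noise $\mathbf n$ is white Gaussian with precision $\xi$, and $K\to\infty$ with $\alpha=N/K$ fixed.

When $\mathbf A$ is iid Gaussian, AMP [1], [2] multiplies by $\mathbf A^\dagger\mathbf A$ once per iteration and stores two vectors. The field that it passes to the denoiser is the signal plus Gaussian noise.

Çakmak, Opper, Winther and Fleury [3] set out to extend this construction to all invariant ensembles. They used dynamical functional theory to design memory terms that make the fields Gaussian. Their algorithm sums over the whole past, but for iid and row-orthogonal matrices the sum collapses to a short recursion. They left the study of other designs open, and they reported sensitivity to initialization at high noise precision.

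This paper determines how far the memory can be shortened. We parametrize all designs, including those whose coefficients change arbitrarily with time, and compute the smallest storage exactly (Theorem 1). Time variation changes the answer. For the usual ill-conditioned test ensemble, a convolutional design needs at least 1000 vectors after 1000 iterations, while the optimum lies between 46 and 64.

The lower bound uses the fact that the stored vectors are combined with scalar coefficients. We bypass it by generating the memory terms with a surrogate random matrix that has a fast diagonalization. This gives a convergent algorithm with constant storage for every ensemble (Theorem 2).

Section II collects the tools. Section III characterizes the algorithms with Gaussian fields. Section IV finds the minimum memory, Section V treats the surrogate design, and Section VI concludes.

### A. Related works

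The designs of [3] originate in [4], and Fan [5] proved the underlying formula for the memory terms. Convolutional AMP [6], memory AMP [7] and warm-started vector AMP [8] all use the whole history. Memory AMP converges to the fixed point of orthogonal/vector AMP [9], [10] without inverting a matrix. Huang, Liu and Kurkoski [11] reduce its storage by keeping only part of the memory terms. We know of no earlier lower bound on the storage of such algorithms.

Several ideas are borrowed.

- The reduction to divergence-free inputs follows [12], [13].
- Storage as the rank of an off-diagonal block comes from time-varying systems theory [14].
- The link between commuting operators and curves goes back to Burchnall and Chaundy [15] and Krichever [16].
- Subspaces with small products are studied in [17], and our regularity argument is in the spirit of [18].
- The damping in Section V follows [7], and the bound on the precision follows [19], [20].

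### B. Notations

Transposition is written $(\cdot)^\dagger$, and $\langle\cdot\rangle$ is expectation under a large-system limit law. Calligraphic matrices are lower triangular and indexed by times $t,s\ge0$. The *order* of a power series is the index of its first nonzero coefficient. For spaces of series, $LW$ is the span of all products, and $L^k$ is defined likewise.

## II. Preliminaries

Put $\mathbf J=\mathbf A^\dagger\mathbf A$ and $\mathbf h=\mathbf A^\dagger\mathbf y$. These normalizations differ from those of [3].

**Assumption 1.** The law of $\mathbf J$ is invariant under orthogonal conjugation, and its spectrum lies in a fixed interval $[0,\bar\lambda]$. Its empirical eigenvalue distribution converges almost surely to a law $\mu$ that has mean one and is not a point mass. The entries of $\mathbf x$ are sub-Gaussian and not constant, $0<\xi<\infty$, and $\mathbf A,\mathbf x,\mathbf n$ are independent.

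### A. The R-transform and its curve

Define the power series
$$\mathrm S(w)=\int\frac{d\mu(\lambda)}{1-\lambda w},\qquad \omega=w\,\mathrm S(w),\qquad f=\mathrm S(w)-1 .\tag{2}$$
We regard $f$ as a series in $\omega$. Then $f(\omega)=\omega\mathrm R(\omega)$, where $\mathrm R$ is the R-transform of $\mu$. We write $\rho(w)=\mathrm R(\omega(w))$, so that
$$w=\frac{\omega}{1+f},\qquad \rho=\frac f\omega,\qquad \int\frac{\lambda\,d\mu}{1-\lambda w}=\rho(w)\mathrm S(w).\tag{3}$$

Let $L=\operatorname{span}\{1,\omega,f\}$. Two quantities describe the curve $(\omega,f)$.

- The **degree** $d$ is the least total degree of a nonzero polynomial $P$ with $P(\omega,f)=0$. If there is none, $d=\infty$.
- The **interpolation degree** $k(t)$ is the least $k$ such that $L^k$ contains a series of each order $0,\dots,t-1$. Equivalently, $L^k$ maps onto $\mathbb R[\omega]/(\omega^t)$.

Thus $k(t)$ is found by a rank computation on finitely many free cumulants. Multiplication by $\omega$ shows that $k(t+1)\le k(t)+1$. Counting monomials, and noting that $f-\omega$ has order two, gives
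$$\binom{k(t)+2}{2}\ge t,\qquad k(t)\le t/2.\tag{4}$$

### B. The TAP equations and the replica fixed point

For $\psi=x+\mathcal N(0,1/v)$, let $\eta_v(\psi)$ be the posterior mean and $\chi(v)$ its mean-square error. Put
$$\varepsilon(v)=\Big(\frac1{\chi(v)}-v\Big)^{-1},\qquad r_v(\psi)=\frac{\eta_v(\psi)-v\chi(v)\psi}{1-v\chi(v)}.$$
Since $\langle\eta_v'\rangle=v\chi$, Stein's lemma gives $\langle r_v'\rangle=0$ and $\langle(r_v-x)^2\rangle=\varepsilon(v)$.

Conversely, let $r$ be a function of $\psi$ and of independent noise. Then
$$\langle r\,(\psi-x)\rangle=0\quad\Longrightarrow\quad\langle(r-x)^2\rangle\ge\varepsilon(v).\tag{5}$$
Indeed, the best convex combination of $r$ and $\psi$ has error $(\langle(r-x)^2\rangle^{-1}+v)^{-1}$, and this is at least $\chi(v)$. Applying (5) to a noisier copy of $\psi$ shows that $\varepsilon$ is nonincreasing, with $\varepsilon(0)=\operatorname{Var}x$.

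Next define
$$\beta(v)=\frac1{\xi\varepsilon(v)},\qquad\kappa(v)=\int\frac{\lambda\,d\mu}{\lambda+\beta(v)},\qquad\Phi(v)=\frac{\kappa(v)}{\varepsilon(v)(1-\kappa(v))}.$$
The map $\Phi$ is the state evolution of vector AMP. It is continuous and positive, and Jensen's inequality gives $\Phi\le\xi$. Let $v_*$ be its smallest fixed point, so that $\Phi(v)>v$ on $[0,v_*)$. Setting $w=-1/\beta$ in (2) shows that $v_*$ solves the replica equation $v=\xi\mathrm R(-\xi\chi(v))$. The corresponding Thouless–Anderson–Palmer (TAP) equations [3] are
$$\mathbf m=\eta_{v_*}(\boldsymbol\psi),\qquad\boldsymbol\psi=\mathbf m+\frac{\xi}{v_*}(\mathbf h-\mathbf J\mathbf m).\tag{6}$$

### C. Gaussian fields

Let $\mathbf U$ be the orthonormal discrete cosine matrix. Let $\boldsymbol\Sigma$ be diagonal with iid uniform signs, and $\boldsymbol\Lambda$ diagonal with iid entries drawn from $\mu$. These are independent of each other and of (1). The *surrogate matrix* is
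$$\mathbf J'=\boldsymbol\Sigma\mathbf U^\dagger\boldsymbol\Lambda\mathbf U\boldsymbol\Sigma.$$
A polynomial is *centered* if its integral under $\mu$ is zero.

**Proposition 1.** Let $\mathbf e(-1)=-\mathbf x$ and
$$\boldsymbol\theta(t)=\sum_{s=-1}^{t-1}\big[P_{ts}(\mathbf J)+\tilde P_{ts}(\mathbf J')\big]\mathbf e(s)+q_t(\mathbf J)\mathbf A^\dagger\mathbf n,$$
where $P_{ts},\tilde P_{ts}$ are centered polynomials and $q_t$ is a polynomial. Suppose that $\mathbf e(s)=E_s(\boldsymbol\theta(s),\mathbf x)$ entrywise, with $E_s$ Lipschitz and $C^1$, and that $\langle\partial_\theta E_s\rangle=0$.

Then the empirical law of $(\mathbf x,\boldsymbol\theta(0),\dots,\boldsymbol\theta(t))$ converges in probability in Wasserstein-2 distance. In the limit the $\theta(s)$ are jointly centered Gaussian and independent of $x$. A linear combination of them, with combined polynomials $P_s,\tilde P_s,q$, has variance
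$$\int\Big[\Big\langle\Big(\sum_sP_s(\lambda)e(s)\Big)^2\Big\rangle+\Big\langle\Big(\sum_s\tilde P_s(\lambda)e(s)\Big)^2\Big\rangle+\frac{\lambda q(\lambda)^2}{\xi}\Big]d\mu(\lambda).\tag{7}$$

This is an instance of [12, Theorem 2]. That theorem concerns recursions that multiply divergence-free Lipschitz functions $F_t$, of earlier iterates and of iid side information, by matrices $\boldsymbol\Sigma\boldsymbol\Psi_t\boldsymbol\Sigma$. The $\boldsymbol\Psi_t$ must have bounded norm. The entries of $\boldsymbol\Psi_t$, and of the traceless part of $\boldsymbol\Psi_s\boldsymbol\Psi_t^\dagger$, must be $O(K^{-1/2+\epsilon})$ for every $\epsilon>0$. The iterates are then asymptotically Gaussian with covariance $\langle F_sF_t\rangle\lim K^{-1}\operatorname{tr}\boldsymbol\Psi_s\boldsymbol\Psi_t^\dagger$.

To apply it, write $\mathbf J=\boldsymbol\Sigma\mathbf J_0\boldsymbol\Sigma$ with $\mathbf J_0$ invariant and independent of $\boldsymbol\Sigma$. Write $\mathbf A^\dagger\mathbf n=(\mathbf J/\xi)^{1/2}\mathbf g$ with $\mathbf g$ standard Gaussian, and use $(\mathbf x,\mathbf g)$ as side information. For the $\boldsymbol\Psi_t$, take the traceless parts of polynomials in $\mathbf J_0^{1/2}$ or in $\mathbf U^\dagger\boldsymbol\Lambda\mathbf U$.

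The entry bounds hold almost surely, by concentration on the orthogonal group and Hoeffding's inequality. Mixed products have vanishing normalized trace. Stein's lemma makes each $e(s)$ uncorrelated with all the Gaussian variables, including $g$.

## III. The Dynamical Equations

An algorithm holds a list $\mathbf z(t)$ of $M_t$ vectors in $\mathbb R^K$. It starts from $\mathbf z(0)=\mathbf h$ and iterates
$$\begin{aligned}\boldsymbol\psi(t)&=a_t^\dagger\mathbf z(t),\qquad\mathbf m(t)=\eta_t(\boldsymbol\psi(t)),\qquad\mathbf u(t)=\mathbf m(t)+\tilde a_t^\dagger\mathbf z(t),\\ \mathbf z(t+1)&=F_t\,\mathbf z(t)+b_t\,\mathbf J\mathbf u(t)+c_t\,\mathbf u(t)+\tilde c_t\,\mathbf h.\end{aligned}\tag{8}$$
The denoisers $\eta_t$ are Lipschitz, $C^1$ and applied entrywise. The coefficient arrays $a_t,\tilde a_t,F_t,b_t,c_t,\tilde c_t$ are deterministic and independent of $K$. They are otherwise arbitrary. We call $M_t$ the **memory**; the coefficients and $\mathbf h$ are not counted.

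Let $g_t=\langle\eta_t'(\psi(t))\rangle$ and $\mathbf e(t)=\mathbf m(t)-g_t\boldsymbol\psi(t)$. For $s<t$ put
$$\mathcal A(t,s)=a_t^\dagger F_{t-1}\cdots F_{s+1}b_s,\qquad\mathcal B(t,s)=-a_t^\dagger F_{t-1}\cdots F_{s+1}c_s.$$
Define $\mathcal X$ and $\mathcal Y$ in the same way, with $g_ta_t+\tilde a_t$ in place of $a_t$. All other entries are zero. Up to multiples of $\mathbf h$,
$$\boldsymbol\psi=(\mathcal A\mathbf J-\mathcal B)\mathbf u,\qquad\mathbf u=\mathbf e+(\mathcal X\mathbf J-\mathcal Y)\mathbf u.\tag{9}$$

We use three terms.

- The algorithm is **Gaussian** if, in the large-system limit, $\psi(t)=\sigma_tx+\theta(t)$ with the $\theta(t)$ jointly centered Gaussian and independent of $x$.
- It is **regular** if $a_0\ne0$, no $\eta_t$ is affine, and $\mathcal A(t+1,t)\mathcal X(t+1,t)\neq0$ for all $t$. Each product then affects both the next field and the next product, so the algorithm never restarts.
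- It is **direct** if $\tilde a_t=0$, so that $\mathbf J$ multiplies the current estimate. This is the setting of [3], where $\mathcal X$ is the response matrix up to scale.

The entries of $[\mathcal A\ \mathcal B]$ in rows $\ge t$ and columns $<t$ factor through $\mathbf z(t)$. That block therefore has rank at most $M_t$. The same holds for $[\mathcal X\ \mathcal Y]$.

**Lemma 1.** Put $\mathcal D=(\mathcal I+\mathcal Y)^{-1}\mathcal X$. A regular algorithm is Gaussian if and only if
$$\mathcal B=\mathcal A\rho(\mathcal D).\tag{10}$$
Its fields then have a nonsingular noise covariance. For a direct algorithm, (10) is equivalent to $\mathcal Y=f(\mathcal X)$. These statements also hold on every initial segment of times.

*Proof.* Eliminating $\mathbf u$ from (9) gives $\boldsymbol\psi(t)=\sum_{s<t}P_{ts}(\mathbf J)\mathbf e(s)+q_t(\mathbf J)\mathbf h$, where
$$P(\lambda)=(\lambda\mathcal A-\mathcal B)(\mathcal I-\lambda\mathcal D)^{-1}(\mathcal I+\mathcal Y)^{-1}.$$
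By (3),
$$\bar P:=\int P\,d\mu=(\mathcal A\rho(\mathcal D)-\mathcal B)\,\mathrm S(\mathcal D)(\mathcal I+\mathcal Y)^{-1}.$$
So (10) says that $\bar P=0$, row by row.

The field $\psi(0)$ is Gaussian with positive noise variance. Suppose that the rows of $\bar P$ before $t$ vanish and that $\theta(0),\dots,\theta(t-1)$ have nonsingular covariance. Proposition 1 gives
$$\psi(t)=\sigma_tx+\theta(t)+\sum_{s<t}\bar P(t,s)e(s),$$
with $\theta(0),\dots,\theta(t)$ jointly Gaussian. If row $t$ vanishes, the fields up to time $t$ are Gaussian.

Conversely, suppose they are Gaussian. The conditional mean of $\psi(t)$ given $x,\psi(0),\dots,\psi(t-1)$ is then affine. Hence $\sum_s\bar P(t,s)\eta_s(\psi(s))$ is almost surely affine in these variables. For fixed $x$ the earlier fields have a positive joint density, and no $\eta_s$ is affine. Thus row $t$ vanishes.

The same argument shows that $e(t-1)$ is not a linear combination of $x,e(0),\dots,e(t-2)$. It occurs in no earlier field, and its coefficient $P_{t,t-1}$ has degree one. By (7), $\theta(t)$ is not a linear combination of its predecessors. This completes the induction.

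In the direct case, the rows of $\mathcal X,\mathcal Y$ are nonzero multiples of those of $\mathcal A,\mathcal B$. So (10) reads $\mathcal Y=\mathcal X\rho(\mathcal D)$. Together with $\mathcal X=(\mathcal I+\mathcal Y)\mathcal D$, this gives $\mathcal X=\omega(\mathcal D)$ and $\mathcal Y=f(\mathcal X)$. The converse follows from (3). ∎

### A. Designs as flags of power series

Call $W\subset\mathbb R[[\omega]]$ **transversal** if it has some finite dimension $t$ and maps bijectively onto $\mathbb R[\omega]/(\omega^t)$. A **flag** is a chain $W_1\subset W_2\subset\cdots$ of transversal spaces with $\dim W_t=t$.

**Lemma 2.** Every regular Gaussian direct algorithm determines a flag with
$$M_t\ge\dim LW_t-t\qquad(t\ge1).$$
Conversely, given a flag and strictly increasing non-affine denoisers, there is such an algorithm that attains equality for all $t$.

*Proof.* The subdiagonal of $\mathcal X$ has no zero entry. Hence $\varphi\mapsto\varphi(\mathcal X)(1,0,0,\dots)^\dagger$ is a bijection from series to sequences, and it sends the order to the first nonzero index. Let $W_t$ correspond to the sequences supported on $[0,t-1]$. These spaces form a flag.

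Under this bijection, $\mathcal X$ and $\mathcal Y=f(\mathcal X)$ become multiplication by $\omega$ and by $f$. The block of $[\mathcal X\ \mathcal Y]$ in rows $\ge t$ and columns $<t$ has column space $LW_t/W_t$. This proves the inequality.

Conversely, choose $\pi_t\in W_{t+1}$ of order $t$. Every series has a unique expansion in the $\pi_t$. Choose nonzero scales $\nu_t$ and set $\boldsymbol\psi(0)=\nu_0\mathbf h$. For $t\ge1$, store
$$\mathbf z(t)=\sum_{s<t}\frac{\pi_s}{\nu_sg_s}\big[\omega\,(\mathbf J\mathbf m(s)-\mathbf h)-f\,\mathbf m(s)\big]\bmod W_t.\tag{11}$$
This is an element of $(LW_t/W_t)\otimes\mathbb R^K$. Let $\boldsymbol\psi(t)$ be $\nu_t$ times its coefficient of $\pi_t$.

To obtain $\mathbf z(t+1)$, reduce $\mathbf z(t)$ modulo $W_{t+1}$ and add one term. This has the form (8). The matrices $\mathcal X,\mathcal Y$ represent multiplication by $\omega,f$, conjugated by $\operatorname{diag}(\nu_tg_t)$. Thus $\mathcal Y=f(\mathcal X)$. Inductively, Lemma 1 makes $\psi(t)$ Gaussian with positive noise variance. Hence $g_t>0$, and the next step is defined. ∎

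The two designs named in [3] are particular flags. Single-step response is $\pi_t=\omega^t$, and single-step memory is $\pi_t=(\mathrm R(\omega)-1)^t$. More generally, a convolutional design has $\pi_t=\zeta^t$ for a fixed series $\zeta$ of order one. If $\omega$ is not rational in $\zeta$, then $\omega W_t\cap W_t=0$, and likewise for $f$. **When $d=\infty$, every convolutional design therefore has $M_t\ge t$.**

## IV. The Minimum-Memory Design

**Theorem 1.** For $t\ge1$ let
$$M^*(t)=\min\{d,\;k(t)+2\}.$$

(a) Every regular Gaussian direct algorithm has $M_t\ge M^*(t)$.

(b) For every $t$ and any strictly increasing non-affine denoisers, some regular Gaussian direct algorithm has $M_s\le M^*(t)$ for all $s\le t$. If $d=\infty$, a single algorithm attains $M_t=M^*(t)$ at all times.

(c) Every regular Gaussian algorithm, direct or not, has $M_t>M^*(t)/4$.

### A. The lower bound

The main step is the following inequality. Its proof uses only that $\omega$ has order one, so it applies to other pairs of series as well.

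**Lemma 3.** If $W$ is transversal of dimension $t\ge1$, then
$$\Delta:=\dim LW-t\ \ge\ \min\{d,\,k(t)+2\}.$$

*Proof.* Extend scalars to $\mathbb C$, which changes none of these numbers. Let $V$ be the space of linear forms on $\mathbb P^2$, acting on series through the substitution $(1,\omega,f)$. Let $Q$ be the kernel of $V\otimes W\to LW$, and define the coherent sheaf
$$\mathscr F=\operatorname{coker}\big(Q\otimes\mathcal O(-1)\to W\otimes\mathcal O\big).$$
Write $\mathscr T$ for its torsion subsheaf, $\mathscr E=\mathscr F/\mathscr T$, and $n$ for its rank. The integer $c_1(\mathscr T)\ge0$ is the degree of the one-dimensional support of $\mathscr T$, counted with multiplicity. Also $c_1(\mathscr E)\ge0$, since $\mathscr E$ is globally generated.

*Step 1: restriction to a line.* Let $\ell=\{l=0\}$ be a general line. The kernel of $W\otimes\mathcal O_\ell(1)\to\mathscr F|_\ell(1)$ is a quotient of $Q\otimes\mathcal O_\ell$, so it has no $H^1$. Hence $V\otimes W$ maps onto $H^0(\mathscr F|_\ell(1))$.

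This map kills $Q$ and $l\otimes W$. It therefore factors through $LW/lW$, which has dimension $\Delta$. Riemann–Roch on $\ell$ gives
$$\Delta\ge c_1(\mathscr T)+c_1(\mathscr E)+2n.\tag{12}$$

*Step 2: torsion along the curve.* Let $o=(1:0:f(0))$. The inclusion $W\subset\mathbb C[[\omega]]$ extends to an $\mathcal O_o$-linear map $\mathscr F_o\to\mathbb C[[\omega]]$.

Suppose that some torsion element has nonzero image. Every function that annihilates it then vanishes on $(\omega,f)$. So the prime ideal of polynomial relations between $\omega$ and $f$ is nonzero. It is not maximal, so it defines an irreducible curve of degree $d$. That curve lies in the support of $\mathscr T$, and (12) gives $\Delta\ge d$.

*Step 3: a globally generated kernel.* Otherwise the map factors through $\mathscr E$, and $n\ge1$. Let $Z$ be the subscheme at $o$ with $\mathcal O_Z=\mathbb C[\omega]/(\omega^t)$. Transversality gives an exact sequence
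$$0\to\mathscr K\to\mathscr E\to\mathcal O_Z\to0$$
that is surjective on global sections.

On $\mathbb P^2$, a quotient of a sum of copies of $\mathcal O(-1)$ has no $H^2$. The presentation of $\mathscr F$ thus gives $H^1(\mathscr F)=0$. Since $H^2(\mathscr T)=0$, we obtain $H^1(\mathscr E)=0$ and then $H^1(\mathscr K)=0$. Similarly, $H^2(\mathscr K(-1))=H^2(\mathscr E(-1))=0$. By the Castelnuovo–Mumford theorem [21, Lecture 14], these two vanishings imply that $\mathscr K(1)$ is globally generated.

*Step 4: reduction to rank one.* The sheaf $\mathscr K$ is torsion-free, so it is locally free outside a finite set. Hence $n-1$ general sections of $\mathscr K(1)$ are independent outside a finite set. They give
$$0\to\mathcal O^{n-1}\to\mathscr K(1)\to\mathscr G\to0.$$
A torsion-free sheaf on a smooth surface has $\mathcal Ext^2(\cdot,\mathcal O)=0$. The sequence then gives $\mathcal Ext^2(\mathscr G,\mathcal O)=0$, so $\mathscr G$ has no nonzero subsheaf of finite length. It is therefore torsion-free of rank one. Thus $\mathscr G=\mathscr I_B(c)$ for a finite scheme $B$, with $c=c_1(\mathscr E)+n$.

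From $H^1(\mathscr K)=0$ we get $H^1(\mathscr I_B(c-1))=0$. So the forms of degree $c-1$ map onto $\mathcal O_B$.

*Step 5: $Z$ lies in $B$.* Dualizing the two exact sequences gives local surjections
$$\mathcal Ext^1(\mathscr I_B,\mathcal O)\twoheadrightarrow\mathcal Ext^1(\mathscr K,\mathcal O)\twoheadrightarrow\mathcal Ext^2(\mathcal O_Z,\mathcal O).$$
The first term equals $\mathcal Ext^2(\mathcal O_B,\mathcal O)$ and is annihilated by $\mathscr I_B$. The last term is isomorphic to $\mathcal O_Z$, because $Z$ is a local complete intersection. Hence $Z\subset B$, and the forms of degree $c-1$ map onto $\mathcal O_Z$. By (12),
$$k(t)\le c-1\le\Delta-n-1\le\Delta-2.\qquad∎$$

Lemmas 2 and 3 prove part (a).

For part (c), identify sequences with series in $w$ by means of $\mathcal D$, as in Lemma 2. Let $W_t$ be the resulting flag. By (10) and the two rank bounds,
$$\dim\mathcal A(W_t+\rho W_t)\le t-1+M_t,\qquad\dim(\mathcal I+\mathcal Y)(W_t+wW_t)\le t+M_t.$$
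The first bound also uses that row zero of $[\mathcal A\ \mathcal B]$ vanishes. Both $\mathcal A$ and $\mathcal I+\mathcal Y$ are injective on sequences. Hence $\dim(W_t+wW_t+\rho W_t)\le t+2M_t-1$.

Let $d'$ and $k'(t)$ be the two degrees of the pair $(w,\rho)$. Lemma 3 gives $\min\{d',k'(t)+2\}\le2M_t-1$.

By (3), multiplication by $(\omega(1+f))^j$ turns a nonzero polynomial of degree $j$ in $(w,\rho)$ into a nonzero polynomial of degree at most $2j$ in $(\omega,f)$. It raises the order by $j$, and the orders below $j$ are supplied by powers of $\omega$. Thus $d\le2d'$ and $k(t)\le2k'(t)$. It follows that $M^*(t)\le4M_t-2$, which proves (c).

### B. The construction

By Lemma 2, part (b) follows from two flags. We use the first when $k(t)+2\le d$ and the second otherwise.

**A flag with memory at most $k(t)+2$.** Let $\mathsf P_k$ be the real bivariate polynomials of degree at most $k$. At time $t$, with $k=k(t)$, we maintain a finite set $B\subset\mathbb R^2$ and a polynomial $G$ with $G(0,0)\ne0$. We require that the evaluations at $B$, together with the first $t$ Taylor coefficients of $P(\omega,f)$, form a basis of the dual of $\mathsf P_k$. Then
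$$W_t=\{P(\omega,f)/G(\omega,f):P\in\mathsf P_k,\ P|_B=0\}$$
is transversal of dimension $t$. We start at $t=1$ with $B=\emptyset$ and $G=1$.

If $k(t+1)=k+1$, choose a line $l=0$ that avoids $B$ and the origin. Add $k+2$ of its points to $B$ and replace $G$ by $lG$. A polynomial of degree $k+1$ that vanishes at these points is divisible by $l$. Hence $W_t$ is unchanged, and the basis property now holds for $\mathsf P_{k+1}$.

In either case, the first $t+1$ Taylor coefficients are independent on $\mathsf P_{k(t+1)}$. By the exchange lemma, the new coefficient can replace one of the evaluations in the basis. Deleting that point from $B$ defines $W_{t+1}\supset W_t$.

Finally, the numerators of $LW_t$ lie in $\mathsf P_{k+1}$ and vanish on $B$. The points of $B$ impose independent conditions, so
$$\dim LW_t\le\dim\mathsf P_{k+1}-|B|=t+k+2.$$

**A flag with memory at most $d<\infty$.** Let $C$ be the smooth projective curve with function field $\mathbb R(\omega,f)$, and let $\gamma$ be its genus. Expansion in $\omega$ defines a real point $p_0$ with local coordinate $\omega$. In particular, $C$ has infinitely many real points.

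Suppose that a divisor $E$ has $h^0(E)=0$ and $\deg E<\gamma-1$. Then $h^1(E)>0$. For all but finitely many points $p$ we have $h^1(E+p)=h^1(E)-1$, and hence $h^0(E+p)=0$.

Start from minus a real point and apply this repeatedly, using real points other than $p_0$. We obtain divisors $E_0\le E_1\le\cdots$ that avoid $p_0$ and satisfy
$$\deg E_t=\gamma-1+t,\qquad h^0(E_t-tp_0)=0.$$
By Riemann–Roch, $W_t=H^0(E_t)$ has dimension at least $t$. It contains no nonzero series of order $\ge t$. So it is transversal of dimension $t$, and $h^1(E_t)=0$.

Let $H$ be the pullback of the line at infinity, which has degree $d$. Then $LW_t\subset H^0(E_t+H)$, and this space has dimension $t+d$. Theorem 1 is proved. ∎

### C. Example-1: The ensembles of [3]

For iid Gaussian and for row-orthogonal matrices, (2) gives respectively
$$f(\alpha-\omega)=\alpha\omega,\qquad f^2+f-\omega-\omega f/\alpha=0.$$
Both curves are conics, so $M^*(t)=2$. The two short recursions of [3] thus have the smallest possible memory.

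### D. Example-2: Generic ensembles

Call $\mu$ *normal* if, for every $k$, the monomials $\omega^if^j$ with $i+j\le k$ have a nonzero Wronskian at the origin. Then $d=\infty$, and $k(t)$ is the smallest value allowed by (4). Hence
$$M^*(t)=\Big\lceil\frac{1+\sqrt{1+8t}}2\Big\rceil\sim\sqrt{2t}.\tag{13}$$

Normality is generic. Each Wronskian is a polynomial in finitely many free cumulants, and hence in finitely many moments. This polynomial is not identically zero. Indeed, for $f=e^\omega-1$ the monomials span the full solution space of a differential equation with constant coefficients.

The moments of orders $2,\dots,j$ of mean-one laws on $[0,\bar\lambda]$ fill a convex set with interior points. So any such law can be mixed with another to make a given Wronskian nonzero, with arbitrarily small mixing weight. By Baire's theorem, the normal laws form a dense $G_\delta$ set.

### E. Example-3: Geometric singular values

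In this ill-conditioned test ensemble, the nonzero eigenvalues are log-uniform on $[\lambda_-,\lambda_+]$. For a constant $c>0$,
$$f=c\log\frac{1-\lambda_-w}{1-\lambda_+w},\qquad w=\frac{e^{f/c}-1}{\lambda_+e^{f/c}-\lambda_-}.$$
In particular $d=\infty$.

Up to a factor of order zero, $\operatorname{span}\{f^iw^j:i,j\le n\}$ equals $\operatorname{span}\{f^ie^{jf/c}:i,j\le n\}$. The latter is the solution space of a constant-coefficient equation of order $(n+1)^2$ in the variable $f$. It therefore contains every order below $(n+1)^2$.

Multiplication by $(1+f)^n$ places the former space in $L^{2n}$. Thus $k(t)\le2\lfloor\sqrt{t-1}\rfloor$, and
$$\sqrt{2t}<M^*(t)\le2\lfloor\sqrt{t-1}\rfloor+2.\tag{14}$$

### F. Finite horizons

Square-root growth is also forced when the algorithm stops after finitely many steps.

**Proposition 2.** A direct algorithm that is regular and Gaussian up to time $2t-1$ has
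$$M_t\ge\frac{t\log2}{k(t+1)}.$$
In Examples 2 and 3 this exceeds $\sqrt t/3$.

*Proof.* Work in $\mathbb R[\omega]/(\omega^{2t})$, where Lemmas 1 and 2 give $\dim LW_t\le t+M_t$. We adapt the argument of Petridis [22]; see also [23].

Choose a nonzero $U\subset W_t$ that minimizes $\varkappa=\dim LU/\dim U$. Then $\varkappa\le1+M_t/t$. We claim that $\dim LU'\le\varkappa\dim U'$ whenever $U'$ is a sum of spaces $cU$ with $c$ invertible.

To add one more summand $cU$, put $U''=U\cap c^{-1}U'$. By induction and minimality,
$$\begin{aligned}\dim L(U'+cU)&\le\dim LU'+\dim LU-\dim LU''\\&\le\varkappa(\dim U'+\dim U-\dim U'')=\varkappa\dim(U'+cU).\end{aligned}$$

The space $L$ is spanned by the invertible series $1$, $1+\omega$ and $1+f$. The claim therefore gives $\dim L^nU\le\varkappa^n\dim U$.

For $n=k(t+1)$, the space $L^n$ contains a series $P$ of order $t$. Nonzero elements of $U$ have order below $t$, and those of $PU$ have order in $[t,2t)$. Hence $\dim L^nU\ge2\dim U$. This gives $M_t\ge t(2^{1/n}-1)\ge(t/n)\log2$. ∎

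## V. The Surrogate Design

Small memory does not imply stability. For row-orthogonal matrices, the stationary response in [3] at lag $n$ contains a term proportional to $\big(\alpha(\xi-v)/(\xi(\alpha-1))\big)^n$. With a Gaussian prior, $v_*$ stays bounded as $\xi\to\infty$. This term then grows when $\alpha>1/2$ and $\xi$ is large.

We now obtain both stability and constant memory by leaving the class (8). The memory term is an average over $\mu$ of a linear filter. Running the filter on $\mathbf J'$ produces this average plus Gaussian noise. We feed the filter only the increments of the iterates, so that the extra noise disappears at the fixed point.

Assume that every $\eta_v$ is Lipschitz, as it is for bounded and Bernoulli–Gaussian priors. Start from
$$\boldsymbol\psi(0)=\mathbf h,\qquad\mathbf r(-1)=\mathbf s(0)=\mathbf o(0)=\mathbf0,\qquad q_0=0.$$
Let $1/v_t$ be the limiting variance of $\psi(t)-x$, and let $\beta_t=\beta(v_t)$. Put
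$$\Pi_t(\lambda)=\frac{\bar\lambda-\lambda}{\bar\lambda+\beta_t},\qquad q_{t+1}=\Pi_tq_t+\frac1{\bar\lambda+\beta_t},\qquad\kappa_t=\int\lambda q_t\,d\mu.$$
The iteration is
$$\begin{aligned}\mathbf r(t)&=r_{v_t}(\boldsymbol\psi(t)),\\ \mathbf s(t+1)&=\big(\bar\lambda\mathbf s(t)+\mathbf h-\mathbf J[\mathbf r(t)+\mathbf s(t)]\big)/(\bar\lambda+\beta_t),\\ \mathbf o(t+1)&=\Pi_t(\mathbf J')\big[\mathbf o(t)+\mathbf J'q_t(\mathbf J')(\mathbf r(t)-\mathbf r(t-1))\big],\\ \boldsymbol\phi(t+1)&=\mathbf r(t)+(\mathbf s(t+1)-\mathbf o(t+1))/\kappa_{t+1},\\ \boldsymbol\psi(t+1)&=(1-\varrho_{t+1})\boldsymbol\psi(t)+\varrho_{t+1}\boldsymbol\phi(t+1).\end{aligned}\tag{15}$$
The weight $\varrho_t$ is any nonzero real number that brings the noise variance of $\psi(t)$ within $2^{-t}$ of its minimum over all real weights. All scalars are deterministic and are computed from (7).

We keep $\mathbf o$ in the transform domain. An iteration then costs one product with $\mathbf J$, two fast transforms and $O(K)$ further operations. Besides $\mathbf h$, seven vectors are stored: $\boldsymbol\psi,\mathbf r,\mathbf s,\mathbf U\boldsymbol\Sigma\mathbf o$, and the diagonals of $\boldsymbol\Sigma$, $\boldsymbol\Lambda$ and $q_t(\boldsymbol\Lambda)$.

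**Theorem 2.** In (15), the errors $\psi(t)-x$ are jointly centered Gaussian and independent of $x$ in the large-system limit. Moreover, $v_t\to v_*$. The estimate $\mathbf m(t)=\eta_{v_t}(\boldsymbol\psi(t))$ has mean-square error $\chi(v_t)\to\chi(v_*)$. The normalized residual of the TAP equations (6) tends to zero when first $K\to\infty$ and then $t\to\infty$.

The proof occupies the next three subsections. There $\|\cdot\|$ denotes the large-system limit of $K^{-1/2}$ times the Euclidean norm.

### A. The field statistic

Put $\mathbf e(t)=\mathbf r(t)-\mathbf x$. Define polynomials with vector coefficients by $D_0=0$ and
$$D_{t+1}(\lambda)=\Pi_t(\lambda)\big[D_t(\lambda)+\lambda q_t(\lambda)(\mathbf e(t)-\mathbf e(t-1))\big].\tag{16}$$
Induction gives
$$\mathbf s(t)=q_t(\mathbf J)(\mathbf h-\mathbf J\mathbf r(t-1))+D_t(\mathbf J),\qquad\mathbf o(t)=D_t(\mathbf J').\tag{17}$$
For $t\ge1$ we have $\kappa_t>0$, and
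$$\boldsymbol\phi(t)-\mathbf x=\Big(\mathbf I-\frac{\mathbf Jq_t(\mathbf J)}{\kappa_t}\Big)\mathbf e(t-1)+\frac{q_t(\mathbf J)\mathbf A^\dagger\mathbf n+D_t(\mathbf J)-D_t(\mathbf J')}{\kappa_t}.\tag{18}$$
Subtract $\int D_t\,d\mu$ from both $D_t$ terms. Every polynomial acting on an $\mathbf e(s)$ is then centered. The same is true in $\mathbf h-\mathbf x=(\mathbf I-\mathbf J)\mathbf e(-1)+\mathbf A^\dagger\mathbf n$. Since $\langle r_v'\rangle=0$, Proposition 1 proves Gaussianity by induction.

### B. Consistency with the replica fixed point

Let $V_t$ be the largest precision of an affine combination of $h,\phi(1),\dots,\phi(t)$. Then $v_t\le V_t$. We first show that $V_t\le v_*$.

Suppose that $V_{t-1}\le v_*$. Each field up to time $t-1$ equals the best combination plus Gaussian noise that is independent of that combination and of $x$. Each $r(s)$ with $s<t$ is uncorrelated with the noise of the best combination, by Stein's lemma. So (5) shows that every linear combination of these $r(s)$ has error at least $\varepsilon(V_{t-1})\ge\varepsilon(v_*)$. At $t=0$ the same bound holds for $r(-1)=0$.

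The $D_t$ involve only differences of the $\mathbf e(s)$. Hence, for any affine combination of the fields, the polynomials in (7) satisfy $\sum_sP_s=1-\lambda q$ and $\int\lambda q\,d\mu=1$. With $\varepsilon,\beta,\kappa$ evaluated at $v_*$, its variance is at least
$$\int\Big[\varepsilon(1-\lambda q)^2+\frac{\lambda q^2}\xi\Big]d\mu=\varepsilon\Big[\int\lambda(\lambda+\beta)q^2d\mu-1\Big]\ge\varepsilon\Big(\frac1\kappa-1\Big)=\frac1{v_*}.\tag{19}$$
The inequality is Cauchy–Schwarz, with equality for $q=1/(\kappa(\lambda+\beta))$. This proves $V_t\le v_*$.

The choice of $\varrho_t$ gives $1/v_t\le1/v_{t-1}+2^{-t}$. Hence $v_t$ converges to some $v_\infty\in(0,v_*]$.

Let $\psi^\circ(t)$ be the affine combination of $\psi(t-1)$ and $\phi(t)$ with the smallest noise variance. That variance tends to $1/v_\infty$. Every other affine combination $\psi'$ of the two satisfies
$$\|\psi'-\psi^\circ(t)\|^2=\|\psi'-x\|^2-\|\psi^\circ(t)-x\|^2.\tag{20}$$
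Taking $\psi'=\psi(t-1)$ and $\psi'=\psi(t)$ shows that $\|\psi(t)-\psi(t-1)\|\to0$.

The function $r_v(\psi)$ is jointly continuous in $(v,\psi)$. The squares of the $\eta_{v_t}(\psi(t))$ are uniformly integrable, since these are conditional expectations of $x$. It follows that $\|r(t)-r(t-1)\|\to0$.

On $[0,\bar\lambda]$ we have
$$0\le\lambda q_t\le1,\qquad0\le\Pi_t\le\frac{\bar\lambda}{\bar\lambda+\beta(0)}<1.$$
So (16) is a contraction driven by a vanishing input. Therefore $\|D_t(\lambda)\|\to0$ uniformly in $\lambda$, and also $\|D_t(\mathbf J)\|\to0$ and $\|D_t(\mathbf J')\|\to0$. Likewise $q_t\to1/(\lambda+\beta(v_\infty))$ uniformly.

By (7), (18) and the equality case of (19), now evaluated at $v_\infty$, we obtain $\|\phi(t)-x\|^2\to1/\Phi(v_\infty)$. Equation (20) with $\psi'=\phi(t)$ gives $\Phi(v_\infty)\le v_\infty$. Hence $v_\infty=v_*$. The same equation then gives $\|\phi(t)-\psi(t)\|\to0$.

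### C. Consistency with the TAP equations

Write $\simeq$ for equality up to a vector whose norm vanishes as $t\to\infty$. Evaluate $\beta$ and $\kappa$ at $v_*$. From (17), and from $\boldsymbol\phi\simeq\boldsymbol\psi$,
$$(\beta+\mathbf J)\mathbf s\simeq\mathbf h-\mathbf J\mathbf r,\qquad\mathbf s\simeq\kappa(\boldsymbol\psi-\mathbf r).$$
The fixed-point equation gives $v_*\chi(v_*)=\kappa$. Therefore $\mathbf m\simeq\mathbf r+\kappa(\boldsymbol\psi-\mathbf r)\simeq\mathbf r+\mathbf s$, and
$$\mathbf h-\mathbf J\mathbf m\simeq\beta\mathbf s\simeq\frac{\beta\kappa}{1-\kappa}(\boldsymbol\psi-\mathbf m)=\frac{v_*}\xi(\boldsymbol\psi-\mathbf m).$$
Also $\mathbf m\simeq\eta_{v_*}(\boldsymbol\psi)$, by the continuity argument above. This is (6), and Theorem 2 is proved. ∎

## VI. Summary and Outlook

The regular Gaussian designs in the setting of [3] correspond to flags of power series, and their smallest memory is $\min\{d,k(t)+2\}$. For generic ensembles this is about $\sqrt{2t}$. Allowing the Gramian to multiply other combinations of stored vectors saves at most a factor of four. A surrogate matrix reduces the memory to a constant and gives convergence at every noise level.

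The lower bounds concern regular algorithms with exactly Gaussian fields. They do not apply to restarted polynomial filters or to truncated memory terms. We do not claim convergence or numerical stability for the minimum-memory flags, and Theorem 2 takes the large-system limit first. Two questions remain: whether a flag can be both minimal and stable, and how the minimum memory depends on a permitted deviation from Gaussianity.
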